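\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\title{Continuity of optimal coefficients for elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the coefficient $a$ that minimizes the compliance of the equation $-\dive(a\nabla u)=f$ plus a convex cost $\int\psi(a)\,dx$. For superlinear $\psi$ it is known to exist in $L^1$. We prove, in every dimension $d\ge2$, that it is continuous whenever $\psi$ is strictly convex and $f\in L^q$ with $q>d$. No smoothness, uniform convexity or doubling condition is imposed on $\psi$. The proof also gives the $C^1$ regularity of the state in the two-phase problem. For bounded $f$ and under an exterior ball condition, it covers costs of linear growth. Examples show that the condition on $\psi$, the range of $q$ and the conclusion are sharp.
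\end{abstract}

\maketitle

\section{Introduction}

Optimal coefficients are usually found by weak compactness, which says little about their pointwise behavior. For the compliance problem with a convex cost $\psi$, Buttazzo, Casado-D\'{\i}az and Maestre \cite[Theorems 2.1 and 2.2]{BCM} obtain in this way an integrable function when $\psi$ is superlinear, and a measure when $\psi$ grows linearly; see also \cite{BGL}, \cite{BCM2}. Here we determine the superlinear costs for which the problem can be solved, for all bounded sources, by a \emph{continuous} function. They are exactly the costs whose graph contains no segment of positive slope.

The results are stated, and compared with earlier ones, in Section \ref{sres}. Section \ref{sest} contains the a priori estimates, which are applied to superlinear costs in Section \ref{ssup} and to costs of linear growth in Section \ref{slin}. The counterexamples are in Section \ref{scount}.

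\subsection{Position of the problem}
Let $\Om\subset\RR^d$, $d\ge2$, be bounded and open, and let $f$ be a finite signed measure on $\Om$. The cost $\psi:\RR\to[0,+\infty]$ is convex, lower semicontinuous, infinite on $(-\infty,0)$, and finite at some $s_0>0$. We assume
$$k:=\lim_{s\to+\infty}\frac{\psi(s)}s\in(0,+\infty],$$
and we normalize $\min\psi=0$. The cost is \emph{superlinear} if $k=+\infty$. The problem is to maximize, over the nonnegative $a\in L^1(\Om)$,
$$\E(a)=\inf_{u\in C^1_c(\Om)}\cL(a,u),\qquad
\cL(a,u)=\frac12\int_\Om\big(a|\nabla u|^2-\psi(a)\big)\,dx-\int u\,df.$$
If $k<+\infty$, finite nonnegative measures $\mu=a\,dx+\mu^s$ are also admitted. The singular part then contributes $\frac12\int(|\nabla u|^2-k)\,d\mu^s$ to $\cL$.

\section{The optimality system and the continuity results}\label{sres}

Let $\psi^*$ be the conjugate of $\psi$. For $t\ge0$ with $t^2<k$, denote by $A_-(t)$ and $A_+(t)$ the left and right derivatives of $\psi^*$ at $t^2$. These functions are nonnegative and nondecreasing. We set
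$$F(\xi)=\frac12\psi^*(|\xi|^2),\qquad t_0=\inf\{t\ge0:A_+(t)>0\},\qquad T(\xi)=(|\xi|-t_0)^+\frac{\xi}{|\xi|},$$
with $T(0)=0$. The optimality system is
\begin{equation}\label{opt}
-\dive(a\nabla u)=f\ \text{ in }\mathcal D'(\Om),\qquad A_-(|\nabla u|)\le a\le A_+(|\nabla u|)\ \text{ a.e.}
\end{equation}
The second condition means that $a|\nabla u|^2=\psi(a)+\psi^*(|\nabla u|^2)$. The next two lemmas are versions of the duality in \cite{BCM}, \cite{BGL}. We prove them because we assume nothing on $\partial\Om$.

\begin{Lem}\label{nec}
Let $\psi$ be superlinear and $\E\not\equiv-\infty$. There is $\bar u\in H^1_0(\Om)$ such that, for every optimal coefficient $a$, the pair $(a,\bar u)$ solves \eqref{opt} and $a|\nabla\bar u|^2\in L^1(\Om)$.
\end{Lem}

\begin{proof}
The functional $\cL$ is convex in $u$, and concave and weakly upper semicontinuous in $a$. The superlevel sets of $\cL(\cdot,0)$ are weakly compact in $L^1(\Om)$. Under these conditions the minimax theorem \cite[Chapter 6]{AE} gives
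$$M:=\max\E=\inf_{v\in C^1_c(\Om)}\Big\{\int_\Om F(\nabla v)\,dx-\int v\,df\Big\}.$$
Let $v_n$ be a minimizing sequence for the right-hand side, and let $a$ be optimal. From $M\le\cL(a,v_n)\le\int F(\nabla v_n)\,dx-\int v_n\,df$ we get $\cL(a,v_n)\to\E(a)$ and
\begin{equation}\label{gap}
\int_\Om\big(\psi(a)+\psi^*(|\nabla v_n|^2)-a|\nabla v_n|^2\big)\,dx\to0.
\end{equation}
By the parallelogram identity, $\nabla v_n$ converges in $L^2(a\,dx)$ to some $\xi$. The inequalities $\cL(a,v_n+s\varphi)\ge M$, for $s\in\RR$ and $\varphi\in C^1_c(\Om)$, yield $-\dive(a\xi)=f$.

Since $\psi^*(\tau)\ge s_0\tau-\psi(s_0)$, \eqref{gap} bounds $v_n$ in $H^1_0(\Om)$. We fix a weakly convergent subsequence, the same for all $a$, and call $\bar u$ its limit. Then $\xi=\nabla\bar u$ a.e.\ on $\{a>0\}$. Lower semicontinuity in \eqref{gap} gives the second condition in \eqref{opt}.
\end{proof}

\begin{Lem}\label{suf}
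Let $a,f\in L^\infty(\Om)$. Let $u$ be Lipschitz on $\RR^d$, zero outside $\Om$, with $\|\nabla u\|_\infty^2<k$. If $(a,u)$ solves \eqref{opt}, then $a$ is optimal, and every maximizer of $\E$ is a function $b$ such that $(b,u)$ solves \eqref{opt}.
\end{Lem}

\begin{proof}
As $u$ minimizes $\cL(a,\cdot)$ on $H^1_0(\Om)$, we have $\E(a)=\int(F(\nabla u)-fu)\,dx$. Mollifying $(|u|-1/j)^+\operatorname{sign}u$, we find $v_j\in C^1_c(\Om)$ with $v_j\to u$ uniformly, $\nabla v_j\to\nabla u$ a.e., and $|\nabla v_j|\le\|\nabla u\|_\infty$. For $\mu=b\,dx+\mu^s$ these test functions give
$$\E(\mu)\le\cL(b,u)-\tfrac12\big(k-\|\nabla u\|_\infty^2\big)\mu^s(\Om)\le\E(a),$$
the singular term being absent if $k=+\infty$. If $\E(\mu)=\E(a)$, then $\mu^s=0$ and $b$ satisfies the second condition in \eqref{opt}. Testing with $v_j+\varphi$ then gives $\cL(b,u+\varphi)\ge\cL(b,u)$ for all $\varphi\in C^1_c(\Om)$, which is the first one.
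\end{proof}

The relevant assumption on the cost is
\begin{equation}\label{H}
\text{there is no interval on which $\psi$ is affine with positive slope.}
\end{equation}
It holds in particular if $\psi$ is strictly convex on its domain. Our main result is the following.

\begin{Thm}\label{main}
Let $\psi$ be superlinear and $\E\not\equiv-\infty$, and let $\bar u$ be given by Lemma \ref{nec}. Let $\omega\subset\Om$ be an open set such that $f\in L^q_{loc}(\omega)$ for some $q>d$.
\begin{itemize}
\item[(i)] The state $\bar u$ is locally Lipschitz in $\omega$, all optimal coefficients are locally bounded in $\omega$, and $T(\nabla\bar u)$ is continuous in $\omega$. In particular, $\bar u\in C^1(\omega)$ if $t_0=0$.
\item[(ii)] If \eqref{H} holds, then $a_{opt}=A_+(|\nabla\bar u|)$ is optimal and continuous in $\omega$. If $\psi$ is strictly convex, it is the only optimal coefficient.
\end{itemize}
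\end{Thm}

Theorem \ref{conv} below shows that \eqref{H} is necessary. For linear growth we need stronger assumptions on the data.

\begin{Thm}\label{lin}
Let $k<+\infty$ and assume \eqref{H}. If $f\in L^\infty(\Om)$ and $\Om$ satisfies a uniform exterior ball condition, then the maximum of $\E$ over nonnegative measures is attained at a function $a_{opt}\in C(\Om)\cap L^\infty(\Om)$. If $\psi$ is strictly convex, there is no other maximizer.
\end{Thm}

\begin{Rem}\label{known}
When $A_-=A_+=A$, system \eqref{opt} is the quasilinear equation $-\dive(A(|\nabla u|)\nabla u)=f$, with ellipticity ratio $1+tA'(t)/A(t)$. The classical $C^{1,\alpha}$ theory \cite{Uh}, \cite{Li} requires this ratio to be bounded; for other growth conditions see \cite{Ma}, \cite{Ok}. The closest results to Theorem \ref{main} are those of Santambrogio and Vespri \cite{SV} in the plane and of Colombo and Figalli \cite{CF} in all dimensions. They give the continuity of $T(\nabla u)$ for Lipschitz solutions, provided $D^2F$ is locally bounded above and below outside $\overline B_{t_0}$.

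For a general convex cost the upper bound is missing: $A'$ is only a measure, and it can be singular on every interval. For homogeneous equations in the plane one can do without such a bound \cite{DS}, \cite{LL}. In $\RR^4$, however, there are strictly convex nonradial integrands with Lipschitz minimizers that are not $C^1$ \cite{Mo}.
\end{Rem}

\begin{Rem}
For a linear $\psi$ the optimal coefficient is a transport density \cite{BB}, whose summability is studied in \cite{DEP}, \cite{DwS}. The cost $\psi(s)=s+1/s-2$ leads to the Lorentzian mean curvature equation. For this particular cost the continuity in Theorem \ref{lin} follows from the work of Bartnik and Simon \cite{BS}.
\end{Rem}

\begin{Exa}
Up to an additive constant, let $\psi(s)=s+(s-1)^4$ for $s\ge0$. Then $A(t)=1+\sqrt[3]{(t^2-1)/4}$ and $A'(1)=+\infty$, so the ellipticity conditions of Remark \ref{known} already fail for a polynomial cost. Theorem \ref{main} gives $\bar u\in C^1(\Om)$ and $a_{opt}\in C(\Om)$ for $f\in L^q(\Om)$, $q>d$.
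\end{Exa}

\begin{Exa}
The mixture of two materials $0<\alpha<\beta$ corresponds to $\psi(s)=\kappa^2(s-\alpha)$ on $[\alpha,\beta]$ and $\psi=+\infty$ elsewhere, with $\kappa>0$. In $C^{1,1}$ domains the state is known to be in $H^2$ (see \cite{Cas} and \cite[Example 2.6]{BCM}). Here $t_0=0$, so $\bar u\in C^1(\Om)$ for $f\in L^q(\Om)$, $q>d$. In particular the sets $\{|\nabla\bar u|<\kappa\}$ and $\{|\nabla\bar u|>\kappa\}$, which are filled by the pure materials $\alpha$ and $\beta$, are open.
\end{Exa}

\section{The regularized equation}\label{sest}

We may assume $q<\infty$, and we put $\gamma=1-d/q\in(0,1)$. A \emph{regular law} is a smooth, positive, nondecreasing function $A$ on $[0,\infty)$ which is constant near $0$ and near $\infty$. In this section we estimate smooth solutions of
\begin{equation}\label{eq}
-\dive\big(A(|\nabla u|)\nabla u\big)=f
\end{equation}
without using any upper bound on $A'$.

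We first show that $u$ is almost affine near a point where $|\nabla u|$ is almost maximal. For this we use the doubling of variables of Ishii and Lions \cite{IL}, and we absorb the source by a corrector, as is done for $L^p$ viscosity solutions \cite{CCKS}. An iteration in the manner of De Giorgi then turns flatness into a pointwise control of $\nabla u$.

We write $X[e]=Xe\cdot e$, $\hat p=p/|p|$ and $\Delta_\infty u=D^2u[\nabla u]$. Given $\theta>0$ and a continuous $g\ge0$, we say that a $C^2$ function $u$ belongs to $\cS(\theta,g)$ if, at all points where $|\nabla u|>\theta$,
$$\Delta_\infty u\le0\ \Longrightarrow\ \Delta u\ge-g,\qquad\qquad\Delta_\infty u\ge0\ \Longrightarrow\ \Delta u\le g.$$
Equation \eqref{eq} reads $A\Delta u+A'|\nabla u|^{-1}\Delta_\infty u=-f$, so its smooth solutions belong to $\cS(\theta,|f|/A(\theta))$. The definition is compatible with rigid motions and with the change $u\mapsto-u$. Passing to $u(z+r\,\cdot)/(rL)$ divides $\theta$ by $L$ and multiplies $\|g\|_{L^q}$ by $r^\gamma/L$.

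For a function $\phi(x,y)$ and an orthogonal matrix $Q$, let $\Delta_Q\phi(x,y)$ be the Laplacian at $z=0$ of $z\mapsto\phi(x+z,y+Qz)$.

\begin{Lem}\label{two}
Let $u\in\cS(\theta,g_1)$ near $\overline B_r(x_0)$ and $v\in\cS(\theta,g_2)$ near $\overline B_r(y_0)$, and let the $L^d$ norms of $g_1,g_2$ on these balls be less than $\eta$. Let $\phi$ be $C^2$, and suppose that $u(x)-v(y)-\phi(x,y)$ attains its maximum over $\overline B_r(x_0)\times\overline B_r(y_0)$ at $(x_0,y_0)$. Then there are a point $(x,y)$ of this set and vectors $p_1,p_2$ such that, at $(x,y)$,
$$|p_1-\nabla_x\phi|+|p_2+\nabla_y\phi|\le C\eta,$$
and, if $|p_1|,|p_2|>\theta$, for every orthogonal $Q$,
\begin{equation}\label{three}
\max\big\{D^2_{xx}\phi[\hat p_1],\ D^2_{yy}\phi[\hat p_2],\ \Delta_Q\phi\big\}\ge-C\eta/r.
\end{equation}
The constant $C$ depends only on $d$.
\end{Lem}

\begin{proof}
Take a smooth positive $\tilde g\ge g_1$ on $\overline B_r(x_0)$ with $\|\tilde g\|_{L^d}\le\eta$. By \cite{CNS}, the equation $\det D^2w_1=\tilde g^d$ has a smooth convex solution in this ball which vanishes on the boundary. Alexandrov's estimate \cite[Lemma 9.2]{GT} gives $-Cr\eta\le w_1\le0$, and by convexity $|\nabla w_1|\le C\eta$ in $B_{r/2}(x_0)$. The arithmetic-geometric mean inequality gives $\Delta w_1\ge g_1$. We define $w_2$ on $\overline B_r(y_0)$ in the same way, and set
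$$\tilde\phi=\phi+K\frac\eta r\big(|x-x_0|^2+|y-y_0|^2\big).$$
If $K=K(d)$ is large, $(u+w_1)(x)+(w_2-v)(y)-\tilde\phi(x,y)$ attains its maximum at a point $(x,y)\in B_{r/2}(x_0)\times B_{r/2}(y_0)$. The first assertion holds with $p_1=\nabla u(x)$ and $p_2=\nabla v(y)$.

Suppose that $|p_1|,|p_2|>\theta$ and that \eqref{three} fails with $C=4dK$. Then the three quantities in \eqref{three}, computed for $\tilde\phi$, are negative. Since $w_1$ is convex, $D^2u(x)\le D^2_{xx}\tilde\phi$. Hence $\Delta_\infty u(x)<0$, and so $\Delta(u+w_1)(x)\ge0$. Likewise $\Delta_\infty v(y)>0$, and so $\Delta(w_2-v)(y)\ge0$. But maximality gives
$$\Delta(u+w_1)(x)+\Delta(w_2-v)(y)\le\Delta_Q\tilde\phi<0,$$
a contradiction.
\end{proof}

We always use the lemma at points $x\ne y$, with
\begin{equation}\label{mirror}
e=\frac{x-y}{|x-y|},\qquad Q=I-2e\otimes e.
\end{equation}
Then $|x+z-y-Qz|=|x-y|+2e\cdot z$ for small $z$. Hence $\phi=h(|x-y|)$ satisfies, for unit vectors $\nu$,
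\begin{equation}\label{rad}
D^2_{xx}\phi[\nu]=D^2_{yy}\phi[\nu]=h''\,(\nu\cdot e)^2+h'\,\frac{1-(\nu\cdot e)^2}{|x-y|},\qquad\Delta_Q\phi=4h''.
\end{equation}

\begin{Lem}\label{slope}
There are $c\in(0,1/10)$ and $R>3$, depending only on $d$ and $q$, with the following property. Let $0<\delta\le c$, and let $u\in\cS(1-5\delta,g)$ in $B_R$ satisfy
$$|\nabla u|\le1,\qquad|\nabla u(0)|>1-\delta,\qquad\|g\|_{L^q(B_R)}\le c\delta.$$
Then there are $x,y\in B_{R-1}$ with $1\le|x-y|\le2$ and $u(x)-u(y)\ge(1-3\delta)|x-y|$.
\end{Lem}

\begin{proof}
In this proof $C$ depends only on $d$ and $q$, and not on $c$. Put $R=3+\sqrt{6/c}$ and
$$h(s)=(1-\delta)s-\delta s^{1+\gamma},\qquad\phi(x,y)=h(|x-y|)+c\delta(|x|^2+|y|^2).$$
Let $(x_0,y_0)$ maximize $u(x)-u(y)-\phi(x,y)$ among the $x,y\in\overline B_{R-1}$ with $|x-y|\le2$. The maximum is positive because $|\nabla u(0)|>1-\delta$. Thus $\rho=|x_0-y_0|>0$, and $|\nabla u|\le1$ gives
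\begin{equation}\label{loc}
c(|x_0|^2+|y_0|^2)\le\rho+\rho^{1+\gamma}\le3\rho.
\end{equation}
In particular $|x_0|,|y_0|\le R-3$. If $\rho\ge1$ we are done, since $h(\rho)\ge(1-3\delta)\rho$.

If $\rho<1$, we apply Lemma \ref{two} with $v=u$, $r=\rho/4$ and, by H\"older's inequality, $\eta=Cc\delta\rho^\gamma$. At the resulting point $s=|x-y|$ lies in $[\rho/2,3\rho/2]$, so
$$1-4\delta\le h'(s)\le1,\qquad h''(s)\le-\tfrac23\gamma\delta\rho^{\gamma-1}.$$
By \eqref{loc} we have $|x|+|y|\le C\sqrt{\rho/c}$. Therefore, for $i=1,2$,
$$|p_i-h'(s)e|\le C\delta\sqrt{c\rho}+Cc\delta\rho^\gamma\le C\sqrt c\,\delta\rho^{\gamma/2}.$$
For small $c$ this gives $|p_i|>1-5\delta$ and $1-(\hat p_i\cdot e)^2\le Cc\delta^2\rho^\gamma\le1/2$. By \eqref{rad}, the left-hand side of \eqref{three} is at most $(-\gamma/3+Cc)\delta\rho^{\gamma-1}$. The right-hand side is at least $-Cc\delta\rho^{\gamma-1}$. This is impossible if $c$ is small enough.
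\end{proof}

\begin{Pro}\label{lip}
If $u\in\cS(\theta,g)$ near $\overline B_1$, then
$$|\nabla u(0)|\le C(d,q)\big(\theta+\|g\|_{L^q(B_1)}+\|\nabla u\|_{L^1(B_1)}\big).$$
\end{Pro}

\begin{proof}
Assume $\nabla u(0)\ne0$, and let $z$ maximize $(1-|x|)^d|\nabla u(x)|$ on $\overline B_1$. With $c,R$ from Lemma \ref{slope}, define $\ep\in(0,1/R)$ by $(1-\ep R)^{-d}=1+c$. Put $r=\ep(1-|z|)$ and $L=(1+c)|\nabla u(z)|$. Then $\tilde u=u(z+r\,\cdot)/(rL)$ satisfies $|\nabla\tilde u|\le1$ in $B_R$ and $|\nabla\tilde u(0)|>1-c$.

Since $L\ge|\nabla u(0)|$, there is nothing to prove unless $\theta\le L/2$ and $\|g\|_{L^q}\le c^2L$. In that case Lemma \ref{slope}, with $\delta=c$, gives $x,y\in B_{R-1}$ with $|x-y|\le2$ and $\tilde u(x)-\tilde u(y)\ge1/2$. Hence $\tilde u(x+\zeta)-\tilde u(y+\zeta)\ge1/4$ for $|\zeta|<1/8$. Integrating in $\zeta$ we find $\|\nabla\tilde u\|_{L^1(B_R)}\ge1/C$. Thus
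$$|\nabla u(0)|\le(1-|z|)^dL\le Cr^dL\le C\|\nabla u\|_{L^1(B_1)}.\qedhere$$
\end{proof}

Next we study blow-up limits. Fix $\theta\in(0,1)$. We call $U:\RR^d\to\RR$ a \emph{limit function} if it is the locally uniform limit of functions $u_n\in\cS(\theta,g_n)$, defined on balls that exhaust $\RR^d$, with $g_n\to0$ in $L^d_{loc}$. The following lemma is a propagation of maxima in the spirit of Bony \cite{Bo}.

\begin{Lem}\label{prop}
Let $U,V$ be limit functions with $V(x)-U(y)\le|x-y|$ for all $x,y$, and suppose that equality holds at $(\ell e_1,0)$ for some $\ell>0$. Then equality holds at a pair $(se_1,s'e_1)$ with $|s-\ell|\le\ell/4$, $|s'|\le\ell/4$, and either $s>\ell$ or $s'<0$.
\end{Lem}

\begin{proof}
Suppose not. Let $K=\overline B_{\ell/4}(\ell e_1)\times\overline B_{\ell/4}(0)$, and let $Z\subset K$ be the compact set where equality holds. Write $x=(x_1,x')$, and let $(x_N,y_N)$ maximize on $Z$ the function
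$$\Gamma_N(x,y)=x_1-y_1-N(|x'|^2+|y'|^2).$$
The maximum is at least $\ell$. So every cluster point as $N\to\infty$ has the form $(se_1,s'e_1)$ with $s-s'\ge\ell$, and by our assumption it is $(\ell e_1,0)$. It follows that $N(|x_N'|^2+|y_N'|^2)\to0$. The vector $e$ in \eqref{mirror} satisfies $|e'|\le C(|x'|+|y'|)$ on $K$. Hence, at $(x_N,y_N)$,
$$\nabla_x\Gamma_N\cdot e\to1,\qquad\nabla_y\Gamma_N\cdot e\to-1.$$
We fix $N$ such that $(\bar x,\bar y)=(x_N,y_N)$ is interior to $K$ and these two numbers, say $\lambda_1$ and $\lambda_2$, satisfy $\lambda_1>0>\lambda_2$. Define
$$H=\exp\Big(M\big(\Gamma_N(x,y)-\Gamma_N(\bar x,\bar y)-|x-\bar x|^2-|y-\bar y|^2\big)\Big).$$
At $(\bar x,\bar y)$ we have, as $M\to\infty$,
\begin{gather*}
D^2_{xx}H[e]=M^2\lambda_1^2+O(M),\qquad D^2_{yy}H[e]=M^2\lambda_2^2+O(M),\\
\Delta_QH\ge M^2(\lambda_1-\lambda_2)^2+O(M).
\end{gather*}
We fix $M$ and an open neighborhood $W\subset K$ of $(\bar x,\bar y)$ on which these three quantities exceed $1$, with $e,Q$ given at each point by \eqref{mirror}.

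Let $\phi=|x-y|-\ep H$. At a maximum point of $V(x)-U(y)-\phi$ on $K$ we have $H\ge1$ and $V(x)-U(y)-|x-y|\ge-C\ep$. Since $(\bar x,\bar y)$ is the only point of $Z$ where $H\ge1$, these maximum points tend to $(\bar x,\bar y)$ as $\ep\to0$. Let $u_n,v_n$ approximate $U,V$. For $\ep$ small and $n$ large, Lemma \ref{two} applies to $v_n(x)-u_n(y)-\phi$ on a product of balls contained in $W$, with a fixed radius $r$ and with $\eta_n\to0$.

Once $\eta_n\le\ep$, we get $|p_i-e|\le C\ep$, with $C$ independent of $\ep$ and $n$. Thus $|p_i|>\theta$ for small $\ep$, and \eqref{three} and \eqref{rad} give
$$-\ep+C\ep^2\ge-C\eta_n/r.$$
Fixing $\ep$ small and letting $n\to\infty$, we reach a contradiction.
\end{proof}

The last step of the next proof comes from the blow-up analysis of infinity harmonic functions by Crandall, Evans and Gariepy \cite{CEG}.

\begin{Pro}\label{flat}
Let $\theta\in(0,1)$ and $R_n\to\infty$. Let $u_n\in\cS(\theta,g_n)$ in $B_{R_n}$ satisfy
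$$u_n(0)=0,\qquad|\nabla u_n|\le1,\qquad|\nabla u_n(0)|\to1,\qquad\|g_n\|_{L^q(B_{R_n})}\to0.$$
Then a subsequence converges locally uniformly to a linear function of slope $1$.
\end{Pro}

\begin{proof}
A subsequence converges to a $1$-Lipschitz limit function $U$. Lemma \ref{slope}, with $\delta_n\to0$ slowly enough, gives $x\ne y$ such that $U(x)-U(y)=|x-y|$. After a rigid motion and the addition of a constant, the set $J=\{s:U(se_1)=s\}$ has more than one point. It is a closed interval, since $s-U(se_1)$ is continuous and nondecreasing.

If $J$ is bounded, we may assume $J=[0,\ell]$. Lemma \ref{prop} with $V=U$ gives an interval $[s',s]\not\subset J$ which contains $\ell/2$ and on which $\tau\mapsto\tau-U(\tau e_1)$ is constant. The constant is zero, a contradiction.

If $J$ is a half-line, we may assume $J=[0,\infty)$, replacing $U$ by $-U(-\,\cdot)$ if necessary. Letting $s\to\infty$ in $U(y)\ge s-|y-se_1|$ gives $U(y)\ge y_1$. So the limit function $V(x)=1-U(e_1-x)$ satisfies $V(x)\le x_1$, and $V(x)-U(y)\le|x-y|$. At a pair $(se_1,s'e_1)$ with $s>s'$, equality holds exactly when $s\le1$ and $s'\ge0$. This contradicts Lemma \ref{prop} with $\ell=1$.

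Hence $J=\RR$. Letting $s\to\pm\infty$ in $|U(x)-s|\le|x-se_1|$, we obtain $U(x)=x_1$.
\end{proof}

We now use the divergence structure. In the Caccioppoli inequality below, a second integration by parts replaces the bound on $A'$ by a bound on the flux.

\begin{Lem}\label{DG}
Let $0<\ep<(1-\theta)/2$. Let $u$ be a smooth solution of \eqref{eq} in $B_2$ with
$$|\nabla u|\le1,\qquad\Lambda^{-1}\le A(\theta)\le A(1)\le\Lambda,\qquad\|f\|_{L^q(B_2)}\le1.$$
There is $\nu=\nu(d,q,\Lambda,\ep)>0$ such that, if $|B_2\cap\{\partial_1u<1-\ep\}|\le\nu$, then $\partial_1u\ge1-2\ep$ in $B_1$.
\end{Lem}

\begin{proof}
Put $v=\partial_1u$, $\sigma=A(|\nabla u|)\nabla u$, and for $j\ge0$
$$r_j=1+2^{-j},\qquad l_j=1-2\ep+2^{-j}\ep,\qquad E_j=B_{r_j}\cap\{v<l_j\}.$$
Let $z=\min\{(l_j-v)^+,\,l_j-l_{j+1}\}$. Take $\zeta\in C^\infty_c(B_{r_j})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{r_{j+1}}$, and $|\nabla\zeta|^2+|D^2\zeta|\le C4^j$.

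Almost everywhere on $\{\nabla z\ne0\}$ we have $\nabla z=-\nabla v$ and $|\nabla u|\ge v\ge\theta$. Since $A'\ge0$, it follows that $-\partial_1\sigma\cdot\nabla z\ge\Lambda^{-1}|\nabla z|^2$. We differentiate \eqref{eq} in $x_1$ and test with $\zeta^2z$:
\begin{align*}
\Lambda^{-1}\int\zeta^2|\nabla z|^2&\le\int z\,\partial_1\sigma\cdot\nabla(\zeta^2)+\int f\,\partial_1(\zeta^2z)\\
&=-\int\sigma\cdot\partial_1\big(z\nabla(\zeta^2)\big)+\int f\,\partial_1(\zeta^2z).
\end{align*}
Using $|\sigma|\le\Lambda$, $0\le z\le1$ and Young's inequality, we obtain
$$\int|\nabla(\zeta z)|^2\le C\int_{E_j}(4^j+f^2)\le C4^j|E_j|^{1-2/q}.$$
The Sobolev inequality in $W^{1,1}$ then gives
$$2^{-j-1}\ep\,|E_{j+1}|^{1-1/d}\le C|E_j|^{1/2}\|\nabla(\zeta z)\|_{L^2}\le C2^j|E_j|^{1-1/q}.$$
Since $q>d$, this implies $|E_{j+1}|\le C_\ep16^j|E_j|^{1+\tau}$ with $\tau=\tau(d,q)>0$. Hence $|E_j|\to0$ if $|E_0|$ is small enough.
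\end{proof}

\begin{Pro}\label{equi}
Let $A_n$ be regular laws such that
\begin{equation}\label{laws}
0<\inf_nA_n(t)\le\sup_nA_n(t)<\infty\qquad\text{for every }t>t_0.
\end{equation}
Let $u_n$ be smooth solutions of \eqref{eq} in an open set $B$, with laws $A_n$ and sources $f_n$. If $\|f_n\|_{L^q(B)}+\|\nabla u_n\|_{L^1(B)}$ is bounded, then the maps $T(\nabla u_n)$ are uniformly bounded and equicontinuous on compact subsets of $B$.
\end{Pro}

\begin{proof}
Proposition \ref{lip}, rescaled and with $\theta=t_0+1$, bounds $\nabla u_n$ locally uniformly. If equicontinuity fails, then along a subsequence there are $\delta>0$ and points $x_n,y_n$ in a compact subset of $B$ with
\begin{equation}\label{osc}
\rho_n=|x_n-y_n|\to0,\qquad|T(\nabla u_n(x_n))-T(\nabla u_n(y_n))|\ge4\delta.
\end{equation}
Exchanging the points if necessary, $|\nabla u_n(x_n)|\ge t_0+2\delta$. Let $L$ bound $|\nabla u_n|$ near the compact set, and put $M_n(r)=\max_{\overline B_r(x_n)}|\nabla u_n|$.

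Choose integers $N_n\to\infty$ with $N_n^{N_n}\rho_n\to0$. As $M_n$ is nondecreasing, one of the radii $N_n^j\rho_n$ with $0\le j<N_n$, which we call $r_n$, satisfies
$$L_n:=M_n(N_nr_n)\le M_n(r_n)+L/N_n.$$
Let $z_n\in\overline B_{r_n}(x_n)$ be a point where $M_n(r_n)$ is attained, and define
$$\tilde u_n(x)=\frac{u_n(z_n+3r_nx)-u_n(z_n)}{3r_nL_n},\qquad|x|<\frac{N_n-1}3.$$
Since $t_0+2\delta\le L_n\le L$, we have $|\nabla\tilde u_n|\le1$ and $|\nabla\tilde u_n(0)|\to1$. The function $\tilde u_n$ solves \eqref{eq} with the law $\tilde A_n(t)=A_n(L_nt)$ and with a source whose $L^q$ norm is $O(r_n^\gamma)$. For $\theta=(t_0+\delta)/(t_0+2\delta)$, \eqref{laws} gives $\Lambda^{-1}\le\tilde A_n(\theta)\le\tilde A_n(1)\le\Lambda$ with a fixed $\Lambda$.

By Proposition \ref{flat}, up to a subsequence and a rotation, $\tilde u_n$ converges locally uniformly to the first coordinate. The functions $1-\partial_1\tilde u_n$ are nonnegative, so they tend to zero in $L^1(B_2)$ by the divergence theorem. By Lemma \ref{DG} they tend to zero uniformly in $B_1$. Hence $\nabla\tilde u_n\to e_1$ uniformly in $B_1$. Since $x_n,y_n\in B_{3r_n}(z_n)$ and $T$ is Lipschitz, this contradicts \eqref{osc}.
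\end{proof}

\section{The superlinear case}\label{ssup}

Let $\psi$ be superlinear. For every $m>0$ there is exactly one $t=t(m)>0$ with
\begin{equation}\label{tm}
tA_-(t)\le m\le tA_+(t).
\end{equation}
Existence follows from monotonicity. For uniqueness, note that if $t$ satisfies \eqref{tm} and $t'>t$, then $t'A_-(t')\ge t'A_+(t)>m$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $A_n$ be the mollification, at scale $1/(2n)$, of
$$t\mapsto\frac1n+A_+\big(\min\{\max\{t,1/n\},n\}\big).$$
These are regular laws which satisfy \eqref{laws} and converge a.e.\ to $A_+$. The functions $F_n(\xi)=\int_0^{|\xi|}tA_n(t)\,dt$ converge to $F$ locally uniformly, and $F_n(\xi)\ge C^{-1}|\xi|^2-C$ with $C$ independent of $n$. Consequently $F_n^*\to F^*$ locally uniformly as well. Put
$$G(\xi,\zeta)=F(\xi)+F^*(\zeta)-\xi\cdot\zeta\ge0,$$
and define $G_n$ from $F_n$ in the same way.

Let $a$ be optimal and $\sigma=a\nabla\bar u\in L^1$. By \eqref{opt}, $\sigma\in\partial F(\nabla\bar u)$, that is, $G(\nabla\bar u,\sigma)=0$. By Lemma \ref{nec}, the nonnegative functions $F(\nabla\bar u)$ and $F^*(\sigma)$ are then integrable. Fix a ball $B\Subset\omega$. Let $v_n,\sigma_n,f_n$ be the mollifications of $\bar u,\sigma,f$ at scales tending to zero, so that $-\dive\sigma_n=f_n$ in $B$. We have
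$$G(\nabla v_n,\sigma_n)\le2F(\nabla v_n)+2F^*(\sigma_n),$$
and the right-hand side is equi-integrable on $B$ by Jensen's inequality. The left-hand side tends to zero a.e., hence in $L^1(B)$. Each pair $(\nabla v_n,\sigma_n)$ is bounded on $B$. So, replacing the laws by a subsequence, we may assume
$$\int_BG_n(\nabla v_n,\sigma_n)\,dx\to0,\qquad\int_BF_n(\nabla v_n)\,dx\le C.$$

Let $u_n$ minimize $\int_BG_n(\nabla u,\sigma_n)\,dx$ on $v_n+H^1_0(B)$. It solves \eqref{eq} with data $A_n,f_n$. For each $n$ this equation is smooth and uniformly elliptic, so $u_n\in C^\infty(B)$ by the De Giorgi--Nash and Schauder theories \cite{GT}. Minimality reads
$$\int_BF_n(\nabla u_n)\,dx\le\int_BF_n(\nabla v_n)\,dx+\int_Bf_n(u_n-v_n)\,dx,$$
which by Poincar\'e's inequality bounds $\nabla u_n$ in $L^2(B)$. By Proposition \ref{equi}, a subsequence of $T(\nabla u_n)$ converges locally uniformly to a continuous map $\Xi$.

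Minimality also gives $G_n(\nabla u_n,\sigma_n)\to0$ in $L^1(B)$, and we may assume that this holds a.e. For a.e.\ $x$, every cluster point $\xi$ of the bounded sequence $\nabla u_n(x)$ then satisfies $\sigma(x)\in\partial F(\xi)$, as $\nabla\bar u(x)$ does. If $\sigma(x)=0$, both vectors lie in $\overline B_{t_0}$. Otherwise both equal $t(|\sigma(x)|)\,\sigma(x)/|\sigma(x)|$, by \eqref{tm}. Hence $T(\nabla\bar u)=\Xi$ a.e.\ in $B$. Since $|\nabla\bar u|\le t_0+|\Xi|$ and $a\le A_+(|\nabla\bar u|)$, this proves (i).

Assume \eqref{H}. Then $\psi^*$ is differentiable on $(0,\infty)$. So $A_-=A_+$ on $(0,\infty)$, and $A_+$ is continuous on $[0,\infty)$ and constant on $[0,t_0]$. Therefore
$$A_+(|\nabla\bar u|)=A_+\big(t_0+|T(\nabla\bar u)|\big)$$
is continuous in $\omega$. An optimal $a$ coincides with this function a.e.\ on $\{\nabla\bar u\ne0\}$. On $\{\nabla\bar u=0\}$ it takes values in $[A_-(0),A_+(0)]$, the set of minimum points of $\psi$. Raising it there to $A_+(0)$ leaves $\psi(a)$ unchanged and does not decrease $\E$. Thus $A_+(|\nabla\bar u|)$ is optimal. If $\psi$ is strictly convex, then $A_-(0)=A_+(0)$ and \eqref{opt} determines $a$.
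\end{proof}

\section{The case of linear growth}\label{slin}

Under the assumptions of Theorem \ref{lin}, $A_+$ blows up at $\sqrt k$, and we must keep $|\nabla u|$ away from this value. We do so by comparison with a one-dimensional profile, following the method of Andrews and Clutterbuck \cite{AC}.

\begin{Lem}\label{flux}
Let $\Om$ satisfy the exterior ball condition with radius $\varrho$, let $A$ be a regular law, and put $m(t)=tA(t)$. Let $f$ be smooth with $|f|\le\Lambda$, where $\Lambda>0$. Then the solution $u\in H^1_0(\Om)$ of \eqref{eq}, extended by zero, has Lipschitz constant at most $m^{-1}(K)$, where $K$ depends only on $\Om$ and $\Lambda$.
\end{Lem}

\begin{proof}
Let $D$ be the diameter of $\Om$, $R=\varrho+D$, and $K_1=\Lambda R^d\varrho^{1-d}/d$. Define $w$ on $[\varrho,R]$ by
$$w(\varrho)=0,\qquad m(w'(r))=\frac\Lambda d(R^d-r^d)r^{1-d}.$$
If $B_\varrho(z)$ is an exterior ball touching $\partial\Om$, then $w(|x-z|)$ is a nonnegative solution of \eqref{eq} in $\Om$ with source $\Lambda$. The comparison principle gives $|u(x)|\le m^{-1}(K_1)\dist(x,\partial\Om)$. In particular $u\in C^\infty(\Om)\cap C(\overline\Om)$.

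Put $K=K_1+\Lambda D$, and define $h$ on $[0,D]$ by $h(0)=0$ and $m(h'(s))=K-\Lambda s$. Suppose that $u(x)-u(y)-h(|x-y|)$ has a positive maximum on $\overline\Om\times\overline\Om$. Since $h'\ge m^{-1}(K_1)$, it is attained at distinct points $x,y\in\Om$. There $\nabla u(x)=\nabla u(y)=h'e$, with $e$ as in \eqref{mirror}. The variations $(x+\zeta,y+\zeta)$ and $(x+se,y-se)$ show that $X=D^2u(x)-D^2u(y)$ satisfies $X\le0$ and $X[e]\le4h''$. Subtracting the equations at $x$ and $y$,
$$f(y)-f(x)=A(h')\big(\operatorname{tr}X-X[e]\big)+m'(h')X[e]\le4m'(h')h''=-4\Lambda,$$
which is false. Hence $u(x)-u(y)\le h(|x-y|)\le m^{-1}(K)|x-y|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}]
By \eqref{H}, $A_+$ is continuous on $[0,\sqrt k)$. For large $s$ the right derivative $\psi'_+(s)$ lies in $(0,k)$, again by \eqref{H}, and $A_+(\psi'_+(s)^{1/2})=s$. So $A_+$ is unbounded. Take $K$ from Lemma \ref{flux} with $\Lambda=\|f\|_\infty+1$, and choose $t_*<\sqrt k$ with $t_*A_+(t_*)>K$.

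Let $A_n$ be regular laws converging uniformly to $A_+(\min\{t,t_*\})$; they satisfy \eqref{laws}. Let $f_n\to f$ a.e.\ be smooth with $|f_n|\le\Lambda$, and let $u_n\in H^1_0(\Om)$ be the corresponding solutions. For large $n$ they are $t_*$-Lipschitz, by Lemma \ref{flux}. Along a subsequence $u_n\to u$ uniformly, and by Proposition \ref{equi} $T(\nabla u_n)$ converges locally uniformly in $\Om$ to a continuous map $\Xi$. Hence $A_n(|\nabla u_n|)$ converges locally uniformly to the bounded continuous function $a=A_+(t_0+|\Xi|)$, and $-\dive(a\nabla u)=f$.

On the open set $\{\Xi\ne0\}$ the gradients converge locally uniformly, so $|\nabla u|=t_0+|\Xi|$ there. On $\{\Xi=0\}$ we have $\limsup|\nabla u_n|\le t_0$, so $|\nabla u|\le t_0$ a.e.\ by weak convergence. Therefore $a=A_+(|\nabla u|)$ a.e., and $(a,u)$ solves \eqref{opt}. Both assertions now follow from Lemma \ref{suf}.
\end{proof}

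\section{Nonexistence of a continuous optimal coefficient}\label{scount}

We show first that \eqref{H} cannot be removed, whatever the superlinear cost and the domain. In this section $r=|x|$.

\begin{Thm}\label{conv}
If $\psi$ is superlinear and \eqref{H} fails, there is $f\in L^\infty(\Om)$ for which no optimal coefficient is continuous in $\Om$.
\end{Thm}

\begin{proof}
Let $\psi$ have slope $\kappa^2$ on $[\alpha,\beta]$, with $\kappa>0$ and $0<\alpha<\beta$. Then $A_-(\kappa)\le\alpha<\beta\le A_+(\kappa)$. We may assume $B_{5\ell}\subset\Om$. Take a Lipschitz function $m_0\ge0$, supported in $[\ell,4\ell]$ and equal to $\kappa\alpha$ on $[2\ell,3\ell]$. Take also a nonzero $\chi\in C^1_c(2\ell,3\ell)$ with $0\le\chi\le\beta-\alpha$. With $t(\cdot)$ as in \eqref{tm} and $t(0)=0$, define
$$u(x)=\int_r^\infty t(m_0(s))\,ds,\qquad a(x)=\frac{m_0(r)}{t(m_0(r))}+\chi(r)1_{\{x_1>0\}},$$
where the quotient means $A_+(0)$ if $m_0(r)=0$. The pair $(a,u)$ solves \eqref{opt} with the bounded source
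$$f=r^{1-d}\,\partial_r\Big(r^{d-1}\big(m_0(r)+\kappa\chi(r)1_{\{x_1>0\}}\big)\Big).$$
If $b$ is optimal, then $(b-a)\nabla u$ is divergence free by Lemma \ref{suf}. This field has the form $\lambda(x)x/r$, so $\partial_r(r^{d-1}\lambda)=0$. As $\lambda=0$ for $r<\ell$, it vanishes identically. Thus $b=a$ a.e.\ on $\{2\ell<r<3\ell\}$, where $a$ jumps across $\{x_1=0\}$.
\end{proof}

\begin{Exa}
Theorem \ref{main} fails for $q=d$. Let $\psi(s)=s^2/2$ and $0\in\Om$. Let $u$ have compact support in $\Om$, be smooth away from the origin, and equal $x_1\log\log(1/r)$ near it. Then $f=-\dive(|\nabla u|^2\nabla u)$ belongs to $L^d(\Om)$, because near the origin
$$|f|\le C\,\frac{(\log\log(1/r))^2}{r\log(1/r)}.$$
The optimal coefficient is $|\nabla u|^2$ (see \cite[Example 2.5]{BCM}), and it is unbounded.
\end{Exa}

\begin{Exa}
Continuity cannot be improved to H\"older continuity, nor to any prescribed modulus $\varpi$. More precisely, for $\Om=B_5$ there are a strictly convex superlinear $\psi$ and a bounded $f$ such that
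\begin{equation}\label{nomod}
\sup_{x\ne y\in B_2}\frac{|a_{opt}(x)-a_{opt}(y)|}{\varpi(|x-y|)}=+\infty.
\end{equation}
Let $I_j\subset(1,2)$ be disjoint open intervals, and let $\ep_j\in(0,1/100)$ tend to zero. Define $S$ on $[1,2]$ by $S(1)=1$, $S'=\ep_j$ on $I_j$, and $S'=1$ elsewhere. Extend $S^{-1}$ to $\RR$ by the constants $1$ and $2$, and let $\psi^*$ be its primitive vanishing at $0$. Since $\psi^*\in C^1(\RR)$, the cost $\psi$ is strictly convex on its domain $[1,2]$.

Let $u_0$ be the radial function which vanishes for $r\ge4$, with $u_0'(r)=-r$ on $[0,1]$, $u_0'(r)=-\sqrt{S(r)}$ on $[1,2]$, and $u_0'(r)=u_0'(4-r)$ on $[2,4]$. Both $\nabla u_0$ and $S^{-1}(|\nabla u_0|^2)$ are Lipschitz. Take nonzero $\chi_j\in C_c^\infty(I_j)$ with $\|\chi_j\|_{C^2}\le1$, and set
$$\vartheta_j=\frac{x_1}{r\sqrt{\ep_j}},\qquad u=u_0+\sum_j\ep_j\chi_j(r)\cos\vartheta_j,\qquad a=S^{-1}(|\nabla u|^2).$$
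For $r\in I_j$ we have $|\nabla u|^2=S(r)+\ep_jP_j$, where
$$P_j=2u_0'\chi_j'\cos\vartheta_j+\ep_j(\chi_j')^2\cos^2\vartheta_j+\chi_j^2\,|\nabla(x_1/r)|^2\sin^2\vartheta_j.$$
Multiplying $\chi_j$ by a small constant, independent of all the $\ep_i$, we ensure that $r+P_j\in I_j$. Then $a=r+P_j$ for $r\in I_j$.

On this annulus $D^2u$ and $\partial_ra$ are bounded uniformly in $j$. The tangential gradients of $a$ and $u$ are $O(\ep_j^{-1/2})$ and $O(\ep_j^{1/2})$ respectively. Hence $a\Delta u+\nabla a\cdot\nabla u$ is bounded uniformly in $j$. Passing to the limit in the partial sums, we find that $f=-\dive(a\nabla u)\in L^\infty(\Om)$. By Lemma \ref{suf}, $a=a_{opt}$.

Finally, pick $r_j$ with $\chi_j'(r_j)\ne0$. On the sphere $r=r_j$ there are two points at distance at most $C\sqrt{\ep_j}$ where $\vartheta_j=0$ and $\vartheta_j=\pi$. The values of $a$ at these points differ by at least $4|\chi_j'(r_j)|$. Choosing $\ep_j$ so that $j\,\varpi(C\sqrt{\ep_j})\le|\chi_j'(r_j)|$, we obtain \eqref{nomod}.
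\end{Exa}

\end{document}
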